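\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\ii}{\mathrm{i}}

\title{Sparsity along an Unknown Tree in\\ Multi-class Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear discriminant analysis with $K$ classes, the Bayes directions along any spanning tree of the classes determine all the others. We assume only that, for some unknown tree, these $K-1$ directions have at most $m$ nonzero entries in total. Most directions may then be too dense to estimate from their own two classes, and the supports along the tree need not overlap. Suppose there are $N$ observations of $p$ features, the covariance is unknown and well conditioned, and squared Mahalanobis distances are at most $\Delta$. We show that the minimax risk for the directions is of order $\Delta m\log p/N$, and that it is nearly attained in polynomial time when the tree is given. When the tree is unknown, we construct a polynomial-time estimator with risk $(\Delta+\sqrt K)m/N$ up to logarithms, whereas pairwise estimation cannot beat $Km/N$. Under the planted clique conjecture, no polynomial-time method can replace $\sqrt K$ by $K^{1/2-\epsilon}$. The same $\sqrt K$ barrier holds for the misclassification error.
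\end{abstract}

\section{Introduction}\label{intro}
Consider a label $Y$, uniform on $\{1,\ldots,K\}$, and a feature vector $X\in\R^p$ with
\[
X\,|\,Y=k\ \sim\ \cN(\mu_k,\Sigma),\qquad k=1,\ldots,K.
\]
We observe $n$ independent vectors from each class, $N=nK$ in all, and want to predict the label of a new vector. The Bayes rule prefers class $k$ to class $l$ at $x$ when
\[
\big(x-(\mu_k+\mu_l)/2\big)'\beta_{k,l}>0,\qquad \beta_{k,l}:=\Sigma^{-1}(\mu_k-\mu_l).
\]
Linear discriminant analysis (LDA) estimates these Bayes directions. Its classical form breaks down when $p\gg N$ \citep{bl}. For two classes, sparsity of $\beta_{1,2}$ restores consistency \citep{cl}, and the optimal rates are known \citep{cz}.

With many classes one has to decide which directions should be sparse. Let $T_{k,l}$ be the support of $\beta_{k,l}$, let $s_{k,l}=|T_{k,l}|$, and let $T=\bigcup_{k,l}T_{k,l}$. \citet{xia} noted that the directions $\beta_{1,2},\ldots,\beta_{1,K}$ determine the rest, and argued that estimating them one at a time wastes information. That paper and \citet{myz} estimate them jointly by a group Lasso, which is effective when $|T|$ is small.

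The pairs $(1,k)$ form a star. Since $\beta_{k,l}=\beta_{k,i}+\beta_{i,l}$, any other spanning tree of the classes would serve equally well. This leads to the \emph{tree length}
\[
m_\star:=\min_{\mathcal T}\sum_{(k,l)\in\mathcal T}s_{k,l},
\]
where $\mathcal T$ ranges over the spanning trees of $\{1,\ldots,K\}$. It is the least total sparsity of a set of pairwise directions that determines all of them. It is small when the classes arise from one another by changes in a few features at a time, as one might posit for cell types in a lineage.

A small tree length does not make the existing methods work. Let the classes lie on a path, and let each step alter one new feature. Then $m_\star=K-1$, which is less than one parameter per class. Yet $|T|=K-1$, the directions have rank $K-1$, and from any baseline class a constant fraction of them have order $K$ nonzero entries. Guarantees based on pairwise sparsity, shared sparsity or low rank therefore ask for order $K$ observations \emph{per class}. We ask how many are really needed, with and without a limit on computation.

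\paragraph{Notation and setting.}
For a matrix $B$, we write $B^j$ for its $j$-th row, $B_{A,:}$ and $B_{:,A}$ for submatrices, $\|B\|$ for the operator norm and $\|B\|_F$ for the Frobenius norm. We put $\langle B,H\rangle=\operatorname{tr}(B'H)$ and $\|B\|_\Sigma^2=\langle B,\Sigma B\rangle$. Let $\ell=\log(p\vee N)$ and $J=I-\one\one'/K$.

Fix $\kappa\ge2$. For $2\le K\le m\le p$ and $\Delta\ge1$, let $\cP(m,\Delta)$ consist of the models with
\[
m_\star\le m,\qquad \max_{k,l}\|\beta_{k,l}\|_\Sigma^2\le\Delta,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I .
\]
Distinct classes always have $m_\star\ge K-1$, so $m\ge K$ is a mild normalization. Neither $\Sigma$ nor $\Sigma^{-1}$ has to be sparse. The positive constants $C,c$ depend only on $\kappa$ and may change from line to line. ``With high probability'' means with probability at least $1-C/(p\vee N)$.

An estimator of the directions, with $\hat\beta_{l,k}=-\hat\beta_{k,l}$, is judged by
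\[
\cL:=\frac1{K^2}\sum_{k<l}\|\hat\beta_{k,l}-\beta_{k,l}\|_\Sigma^2 .
\]
A classifier is judged by $\cE$, its misclassification probability given the training data minus that of the Bayes rule. Let $\bar\mu$ be the average of the class means, $\theta_k=\Sigma^{-1}(\mu_k-\bar\mu)$ and $\Theta=(\theta_1,\ldots,\theta_K)$. Then $\beta_{k,l}=\theta_k-\theta_l$ and $\|\theta_k\|_\Sigma^2\le\Delta$. The rows of $\Theta$ vanish outside $T$, and $|T|\le m_\star$. Our estimators have the form $\hat\beta_{k,l}=\hat\theta_k-\hat\theta_l$ with $\hat\Theta\one=0$, in which case $\cL=\|\hat\Theta-\Theta\|_\Sigma^2/K$.

We assume $n\ge10$ and split every class into five folds of size $n_0=\lfloor n/5\rfloor$. Put $\sigma^2=1/n_0$. For $i=1,2,3$, let $\hat M_i\in\R^{p\times K}$ hold the class means of fold $i$, and let $D_i=\hat M_iJ$. Thus
\begin{equation}\label{means}
\hat M_i=\bar\mu\one'+\Sigma\Theta+\Xi_i,\qquad D_i=\Sigma\Theta+\Xi_iJ,
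\end{equation}
where all columns of the $\Xi_i$ are independent $\cN(0,\sigma^2\Sigma)$. Let $S$ be the pooled covariance matrix of fold 4. Fold 5 is kept for the intercepts of the classifier.

\paragraph{Estimators and results.}
Our benchmark keeps the quadratic loss of \citet{xia} and constrains the tree length. Let $\mathcal M$ be the set of $B\in\R^{p\times K}$ with $B\one=0$ whose column differences along some spanning tree have at most $m$ nonzero entries in total. Define
\begin{equation}\label{exh}
\hat\Theta:=\underset{B\in\mathcal M}{\arg\min}\ \tfrac12\|B\|_S^2-\langle D_1,B\rangle .
\end{equation}
This is a search over all trees and supports.

Our polynomial-time estimator never looks for the tree. It screens the features and computes the classical LDA coefficient matrix $Z$ on those that remain. It then wraps the entries around a small circle, denoises by singular value thresholding, and unwraps:
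\begin{equation}\label{est}
F_{jk}=e^{\ii Z_{jk}/\omega},\qquad \hat F=\text{thresholded }F,\qquad \tilde\Theta_{jk}=Z_{jk}+\omega\Arg\big(\hat F_{jk}\overline{F_{jk}}\big).
\end{equation}
Section~\ref{algsec} gives the details. Up to logarithms, and capped at the trivial value $\Delta$, the rates for $\cL$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Procedures & Rate & \\
\hline
pairwise & at least $Km/N$ & Proposition~\ref{pairwise}\\
polynomial time, tree given & $\Delta m/N$ & Proposition~\ref{known}\\
unrestricted, tree unknown & $\Delta m/N$ & Theorem~\ref{minimax}\\
polynomial time, tree unknown & $(\Delta+\sqrt K)m/N$ & Theorems~\ref{main} and~\ref{hard}\\
\hline
\end{tabular}
\end{center}
The last line is the main result. Its lower bound holds up to a factor $K^{\epsilon}$. It assumes the planted clique conjecture when $m\asymp K$, and the bipartite version of that conjecture for larger $m$.

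Earlier guarantees for multi-class LDA assume sparse directions from a baseline \citep{cz}, a small shared support \citep{xia,gk,myz}, or column sparsity or low rank \citep{blw}. \citet{la} treat such structures in multinomial logistic regression. Fusing or clustering classes was proposed by \citet{guo} and \citet{hmk}, and \citet{lili} study pairwise fusion in multitask regression. Sparse differences along a \emph{known} graph of regression problems were studied by \citet{rnr}. We know of no earlier rate for an unknown tree.

Several ingredients come from elsewhere. The depth-first ordering is used by \citet{dfs}, and wavelets on spanning trees by \citet{ssk}. Our screening is a block greedy method in the spirit of \citet{nt}. It works at the $\sqrt K$ scale that \citet{ap} found for marginal feature tests. Singular value thresholding for matrices with a hidden order goes back to \citet{chat}. Denoising on the circle is used by \citet{ct} for data observed modulo one; here the wrapping is deliberate, and serves to create an approximately low-rank matrix. The hardness proof follows the approach of \citet{br}, \citet{mw} and \citet{bbh}. It hides one clique among many simulated ones, because a single clique contributes too little to the loss.

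Section~\ref{theorysec} states the results, Section~\ref{algsec} specifies the algorithm, and Section~\ref{proofsec} contains the proofs.

\section{Theoretic properties}\label{theorysec}
Both polynomial-time upper bounds use the tree only through the following lemma. For an integer $r\ge1$, let
\[
H_r:=\min_{1\le|I|\le r}\ \sum_{k=1}^K\min_{l\in I}s_{k,l}
\]
be the cost of describing every class from the nearest of $r$ baseline classes.

\begin{lemma}\label{tour}
Given a spanning tree of length at most $m$, its depth-first order $k_1,\ldots,k_K$ satisfies $\sum_{i<K}s_{k_i,k_{i+1}}\le2m$. Moreover, $H_r\le 2mK/r$ for every $r\ge1$.
\end{lemma}

Call an estimator \emph{pairwise} if $\hat\beta_{k,l}$ depends only on the observations from classes $k$ and $l$ and on the within-class residuals of all classes. Pooling the covariance is therefore allowed.

\begin{prop}\label{pairwise}
Every pairwise estimator satisfies $\sup_{\cP(m,\Delta)}\E\cL\ge c\min\{\Delta,Km/N\}$, even if $\Sigma$ and all the supports $T_{k,l}$ are known.
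\end{prop}

If the tree is known, a two-class method does much better when it is applied to contrasts between groups of classes instead of pairs.

\begin{prop}\label{known}
Suppose that $N\ge Cm\ell$, and that $\Delta$ and a spanning tree of length at most $m$ are given. There is an estimator, computed by $K-1$ linear programs, such that for every model in $\cP(m,\Delta)$, with high probability,
\[
\cL\le \frac{C\Delta m\ell\log K}{N}.
\]
\end{prop}

Statistically, nothing is lost by not knowing the tree.

\begin{theorem}\label{minimax}
(a) If $N\ge Cm\ell$, then for every model in $\cP(m,\Delta)$ the estimator (\ref{exh}) satisfies $\cL\le C\Delta m\ell/N$ with high probability.

(b) If $p\ge16m$, then every estimator, even one that is given the tree, satisfies
\[
\sup_{\cP(m,\Delta)}\PP\Big(\cL\ge c\Delta\min\Big\{1,\frac{m\log(p/m)}N\Big\}\Big)\ge c .
\]
\end{theorem}

The two bounds match when $p\ge N\vee m^2$. We now turn to polynomial time.

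\begin{theorem}\label{main}
Run the algorithm of Section~\ref{algsec} with an integer $1\le s\le p$ such that $s\ge|T|$, and suppose that $N\ge Cs\ell^2$. For every model in $\cP(m,\Delta)$, with high probability,
\begin{equation}\label{oracle}
\cL\le\frac{C\ell}{N}\Big[s(\sqrt K+\Delta\ell)+\min\Big\{sK,\ \min_{r\ge1}\big(r(s+K)+H_r\big)\Big\}\Big].
\end{equation}
In particular, the choice $s=m$ gives
\begin{equation}\label{rate}
\cL\le\frac{Cm\ell\,(\sqrt K+\Delta\ell)}{N}.
\end{equation}
\end{theorem}

The algorithm needs only $s$ and $\kappa$. No lower bound on the nonzero coefficients is assumed. The term $sK$ in (\ref{oracle}) shows that, up to logarithms, the same estimator retains the rate $s(K+\Delta)/N$ when shared sparsity is the only structure present.

To classify, let $\bar X$ and $\tilde S$ be the grand mean and the pooled covariance of fold 5. Put $\varrho=C_0\sqrt{\ell/N}$, where $C_0$ is a large absolute constant, and define
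\begin{equation}\label{clf}
\hat{\mathcal C}(x)=\underset{k}{\arg\max}\ \hat g_k(x),\qquad \hat g_k(x)=\hat\theta_k'(x-\bar X)-\frac{1+\varrho}2\,\hat\theta_k'\tilde S\hat\theta_k .
\end{equation}
A union bound over competing classes would lose a factor $K$ and erase the gain in (\ref{rate}). The next result loses no such factor.

\begin{theorem}\label{class}
Consider a model in $\cP(m,\Delta)$ with $\min_{k\ne l}\|\beta_{k,l}\|_\Sigma\ge1$, and let $N\ge C\ell$. Let $\hat\Theta$ be any estimator built from folds 1 to 4 with $\hat\Theta\one=0$. With high probability, the classifier (\ref{clf}) satisfies
\[
\cE\le C\big(\cL+\Delta^2\ell/N\big).
\]
\end{theorem}

It remains to show that $\sqrt K$ is needed. For $\gamma\ge0$ and an integer $q$, put $w=\lceil q^\gamma\rceil$ and $k=\lfloor q^{1/2-\epsilon_0}\rfloor$. Consider these testing problems, in which planted sets are uniformly placed.
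\begin{itemize}
\item For $\gamma=0$: distinguish the random graph $G(2q,1/2)$ from the same graph with a planted clique of size $2k$.
\item For $\gamma>0$: distinguish a $w^2q\times q$ matrix of independent fair bits from the same matrix with a planted $wk\times k$ submatrix of ones.
\end{itemize}
Hypothesis $\mathrm H(\gamma)$ states that, for every $\epsilon_0\in(0,1/2)$, no randomized polynomial-time test has error probabilities summing to at most $1/2$ for infinitely many $q$. Thus $\mathrm H(0)$ is the planted clique conjecture. For $\gamma>0$, it is a case of the bipartite planted clique conjecture of \citet{bb}. As in \citet{bbh}, algorithms may do real arithmetic and sample Gaussian variables.

\begin{theorem}\label{hard}
Fix $\gamma\ge0$ and $\epsilon\in(0,1/2)$, and assume $\mathrm H(\gamma)$. Let $K=4q$ and $m=3wK$. Let $n,p,\Delta$ be sequences computable in time polynomial in $q$, with $\log^2K\le n\le K^{O(1)}$ and $m^2\le p\le K^{O(1)}$. The following hold with $c=10^{-5}$, even if $\Sigma=I$ is known.

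(a) For every randomized polynomial-time estimator and all large $q$, some model in $\cP(m,\Delta)$ has
\[
\PP\Big(\cL\ge c\min\Big\{\Delta,\frac{mK^{1/2-\epsilon}}N\Big\}\Big)\ge\frac1{10}.
\]

(b) Suppose that $N\le mK^{1/2-\epsilon}$ and $\Delta\ge20\log K$. For every classifier that is trained and evaluated in randomized polynomial time and all large $q$, some model in $\cP(m,\Delta)$ with $\min_{k\ne l}\|\beta_{k,l}\|_\Sigma\ge1$ has $\PP(\cE\ge c)\ge1/10$.
\end{theorem}

In this range, Theorems~\ref{minimax}(b), \ref{main} and~\ref{hard}(a) identify the polynomial-time minimax rate as
\[
\min\big\{\Delta,\ (\Delta+\sqrt K)m/N\big\}\,K^{o(1)},
\]
where the first term is attained by the zero estimator.

For a concrete case, take $m=3K$, $\Delta=20\log K$ and $p=m^2$, with separated classes. Then $\cE\to0$ is possible with $\operatorname{polylog}K$ observations per class. In polynomial time, $\sqrt K\operatorname{polylog}K$ observations per class suffice, and under the planted clique conjecture $K^{1/2-\epsilon}$ do not. We do not claim that the logarithms in (\ref{rate}), or the dependence of $\cE$ on large $\Delta$, are optimal.

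\section{Algorithm to compute (\ref{est})}\label{algsec}
\emph{Step 1: screening.} Start from $A=\emptyset$ and repeat the following $R=\lceil48\kappa^2\ell\rceil$ times. Let $Q_A=I-S_{:,A}S_{A,A}^{-1}I_{A,:}$, with $Q_\emptyset=I$, and compute the scores
\[
t_j=\big\langle (Q_AD_1)^j,(Q_AD_2)^j\big\rangle,\qquad j=1,\ldots,p.
\]
Let $U$ index the $s$ largest scores, and replace $A$ by $A\cup U$.

\medskip\noindent
\emph{Step 2: wrapping and thresholding.} Put
\[
Z=S_{A,A}^{-1}(\hat M_3)_{A,:},\qquad \omega=6\sigma\sqrt{\kappa\ell},\qquad \tau=2\sqrt{(|A|+K+\ell)/\ell}.
\]
Form $F$ as in (\ref{est}). Obtain $\hat F$ by setting to zero all singular values of $F$ that are at most $2\tau$.

\medskip\noindent
\emph{Step 3: unwrapping.} Form $\tilde\Theta$ as in (\ref{est}), where $\Arg$ takes values in $(-\pi,\pi]$ and $\Arg0=0$. Return $\hat\Theta$ with $\hat\Theta_{A,:}=\tilde\Theta J$ and all other rows zero. If some $S_{A,A}$ is singular, return $\hat\Theta=0$.

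\medskip
The main cost is $O(\ell)$ matrix inversions and products, and one singular value decomposition.

Using two folds in Step 1 removes the noise bias from the scores. What remains fluctuates on the scale $\sigma^2\sqrt K$ rather than $\sigma^2K$. The reason for Step 2 is as follows. By Lemma~\ref{tour}, $\Theta$ agrees with a matrix having about $\sqrt K$ distinct columns, except in $O(m\sqrt K)$ entries. Those entries may be far above the noise level, so $\Theta$ need not be close to a matrix of low rank. An entrywise map preserves the agreement, and wrapping limits each exception to the order of $\omega$. The observation $Z_{jk}$ is accurate enough to select the correct branch afterwards.

\section{Proofs}\label{proofsec}
Three auxiliary lemmas come first. The first two are standard.

\begin{lemma}\label{iso}
Let $L\ge1$ be an integer with $L\ell\le cN$, and put $\delta=C\sqrt{L\ell/N}\le1/2$. With high probability,
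\[
|\langle B,(S-\Sigma)H\rangle|\le\delta\|B\|_\Sigma\|H\|_\Sigma
\]
for all $B,H$ whose nonzero rows lie in a common set of size at most $L$. On this event, $S_{U,U}$ has eigenvalues in $[1/(2\kappa),2\kappa]$ whenever $|U|\le L$.
\end{lemma}
\begin{proof}
The matrix $S$ has $\nu=K(n_0-1)\ge N/20$ degrees of freedom. For fixed $U$, the matrix $\nu\Sigma_{U,U}^{-1/2}S_{U,U}\Sigma_{U,U}^{-1/2}$ is distributed as the Gram matrix of a standard Gaussian $\nu\times|U|$ matrix. The singular values of the latter lie within $\sqrt{|U|}+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds}. Take $t^2=4L\ell$ and a union bound over the at most $p^L$ sets of size $L\wedge p$. This proves the claim for vectors. For matrices, sum over columns and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{svt}
Suppose that $\|F-F_0\|\le\tau$, and let $\hat F$ retain the singular values of $F$ above $2\tau$. For every matrix $F_1$ of rank at most $r$,
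\[
\|\hat F-F_0\|_F^2\le64\big(r\tau^2+\|F_0-F_1\|_F^2\big).
\]
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the singular values of $F_0$, let $r_0$ of them exceed $\tau$, and let $F_2$ be the truncation of $F_0$ to rank $r_0$. Weyl's inequality gives $\operatorname{rank}\hat F\le r_0$. Hence $\hat F-F_2$ has rank at most $2r_0$, and its operator norm is at most $4\tau$. It follows that
\[
\|\hat F-F_0\|_F^2\le64r_0\tau^2+2\|F_2-F_0\|_F^2\le64\sum_i\min(\lambda_i^2,\tau^2).
\]
The Eckart--Young theorem completes the proof.
\end{proof}

The third lemma uses the disjoint normal prisms of \citet{naz}.

\begin{lemma}\label{margin}
Let $z$ be standard Gaussian in $\R^p$. Let $G(z)=\min_l(a_l^2/2-a_l\nu_l'z)$ be a minimum of finitely many distinct affine functions, with $a_l\ge1$ and $\|\nu_l\|=1$. Let $d(z)=u'z+b$, where $\|u\|\le\eta$, $|b|\le2\eta$ and $\eta\le1$. Then
\[
\E\Big[\big(e^{2|d|}-1\big)\,\mathbb I\{|G|\le2|d|\}\Big]\le C\eta^2 .
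\]
\end{lemma}
\begin{proof}
The event $|d|>1$ contributes at most $\E[d^2e^{2|d|}]\le C\eta^2$. On its complement, $e^{2|d|}-1\le7|d|$.

For $|t|\le2$, let $\Gamma_l(t)$ be the set on which $G=t$ and only the index $l$ attains the minimum. Put $\chi_t(y)=y\,\mathbb I\{y\ge|t|/2\}$, and let $\phi$ be the Gaussian density. Ties occur on a null set. Slicing the region of each index along $\nu_l$ gives
\begin{equation}\label{slice}
\E\big[|d|\,\mathbb I\{|G|\le2|d|\le2\}\big]\le\int_{-2}^2\sum_l\frac1{a_l}\int_{\Gamma_l(t)}\chi_t(|d|)\,\phi\ \mathrm d\mathcal H^{p-1}\,\mathrm dt .
\end{equation}
Fix $t$, and consider the prisms $\{y+r\nu_l:\ y\in\Gamma_l(t),\ 0<r\le1/a_l\}$. They are disjoint, because $y$ is the point of the convex set $\{G\ge t\}$ nearest to $y+r\nu_l$. Since $\nu_l'y=a_l/2-t/a_l$, we have $r\nu_l'y+r^2/2\le3$. Therefore
\[
\phi(y)\le e^3\phi(y+r\nu_l),\qquad |d(y)|\le|d(y+r\nu_l)|+\eta .
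\]
As $\chi_t$ is nondecreasing, integration over the prisms bounds the sum in (\ref{slice}) by $e^3\E\chi_t(|d|+\eta)$. The integral over $t$ is then at most $4e^3\E(|d|+\eta)^2\le C\eta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tour}]
The number $s_{k,l}$ is the Hamming distance between $\theta_k$ and $\theta_l$, so it obeys the triangle inequality. A depth-first traversal uses each edge at most twice, which proves the first claim.

Place class $k_i$ at the point $\sum_{h<i}s_{k_h,k_{h+1}}$ of $[0,2m]$. Cut $[0,2m]$ into $r$ equal intervals, and choose one class from each occupied interval. Every class is within Hamming distance $2m/r$ of a chosen one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pairwise}]
Let $\Sigma=I$. Give $\lfloor K/2\rfloor$ classes the mean $\psi$ and the others the mean $0$. The first $m$ entries of $\psi$ are independent and uniform on $\{\pm a\}$, with $a^2=\min(\Delta/m,1/n)$, and the rest vanish. These models lie in $\cP(m,\Delta)$ and have the same supports.

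At least $K^2/5$ pairs have direction $\pm\psi$. For such a pair, the available data depend on $\psi$ only through one sample mean with law $\cN(\psi,I/n)$. Each sign is thus misjudged with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. A wrong sign costs at least $a^2$, so the average of $\E\cL$ over $\psi$ is at least $\Phi(-1)ma^2/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{known}]
List the classes in depth-first order and bisect the list recursively. To each interval that is split, attach a unit vector $v\perp\one$ that is supported on the interval and constant on each half. These $K-1$ Haar vectors form an orthonormal basis of $\one^\perp$.

Put $b_v=\Theta v$, and let $s_v\le m$ be its number of nonzero entries. The $j$-th entry of $b_v$ vanishes unless row $j$ of $\Theta$ changes inside the interval. Each consecutive pair of classes lies in at most $\lceil\log_2K\rceil$ intervals. Lemma~\ref{tour} therefore gives $\sum_vs_v\le2m\lceil\log_2K\rceil$.

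Apply the estimator of \citet{cl} to each contrast:
\[
\hat b_v\in\arg\min\{|b|_1:\ |Sb-D_1v|_\infty\le\lambda\},\qquad\lambda=C\sqrt{\Delta\ell/n},\qquad \hat\Theta=\sum_v\hat b_vv'.
\]
Gaussian tails and Bernstein's inequality show that, with high probability, for all $v$,
\[
|Sb_v-D_1v|_\infty\le C\sqrt{\ell/n}+C\|b_v\|_\Sigma\sqrt{\ell/N}.
\]
Since $\|b_v\|_\Sigma^2\le K\Delta$, every $b_v$ is feasible. Hence $h=\hat b_v-b_v$ satisfies $|h|_1\le2\sqrt{s_v}\|h\|$ and $h'Sh\le2\lambda|h|_1$.

Split $h$ into blocks $h_1,h_2,\ldots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_i\|h_i\|\le\|h\|+|h|_1/\sqrt m\le3\|h\|$. Lemma~\ref{iso} with $L=2m$ gives
\[
h'Sh\ge(\kappa^{-1}-9\kappa\delta)\|h\|^2\ge\|h\|^2/(2\kappa).
\]
Thus $\|h\|_\Sigma^2\le Cs_v\lambda^2$. Sum over $v$ and divide by $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
(a) Choose a tree and at most $m$ pairs (edge, feature) at which a change is allowed. This describes $\mathcal M$ as a union of at most $K^K(pK)^m\le e^{3m\ell}$ linear spaces of dimension at most $m$. Each member of $\mathcal M$ has at most $m$ nonzero rows.

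Work on the event of Lemma~\ref{iso} with $L=2m$. The minimum in (\ref{exh}) is then attained, and $H=\hat\Theta-\Theta$ satisfies $HJ=H$ and
\[
\tfrac14\|H\|_\Sigma^2\le\tfrac12\|H\|_S^2\le\langle(\Sigma-S)\Theta,H\rangle+\langle\Xi_1,H\rangle .
\]
The first term on the right is at most $\delta\sqrt{K\Delta}\|H\|_\Sigma$. The matrix $H$ lies in one of at most $e^{3m\ell}$ fixed spaces of dimension at most $m+1$. On each, the supremum of $\langle\Xi_1,H\rangle^2/(\sigma^2\|H\|_\Sigma^2)$ is chi-square with at most $m+1$ degrees of freedom. By a union bound, the second term is at most $C\sigma\sqrt{m\ell}\|H\|_\Sigma$ with high probability. Hence $\|H\|_\Sigma^2\le C\Delta m\ell/n$.

(b) Give $\lfloor K/2\rfloor$ classes the mean $\frac12\sqrt\Delta\,e_1$ and the others the mean $0$. Let
\[
\Sigma^{-1}=I+e_1u'+ue_1',
\]
where $u\perp e_1$ has at most $m-1$ nonzero entries and $\|u\|\le1/4$. Directions within the two groups vanish, and those between the groups equal $\pm\frac12\sqrt\Delta(e_1+u)$. All these models lie in $\cP(m,\Delta)$, with a common tree.

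Averaging the estimates over the at least $K^2/5$ pairs between the groups produces $\hat u$ with $\cL\ge c\Delta\|\hat u-u\|^2$. The Kullback--Leibler divergence between the samples for $u$ and $\tilde u$ is at most $CN\|u-\tilde u\|^2$.

The sparse Varshamov--Gilbert lemma \citep[Lemma 4.10]{massart} supplies at least $\max\{3,e^{cm\log(p/m)}\}$ unit vectors in $\R^{p-1}$ with at most $m-1$ nonzero entries and mutual distances at least $1/2$. Scale them to squared length $c_1\min\{1,m\log(p/m)/N\}$, with $c_1$ small. Fano's inequality \citep[Theorem 2.5]{tsy} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $L=(R+2)s\le Cs\ell$. Condition on a value of $S$ in the event of Lemma~\ref{iso}, and put
\[
\eta=\frac{s\ell}{n}(\sqrt K+\Delta\ell),\qquad\text{so that}\qquad \delta^2\|\Theta\|_\Sigma^2\le C\eta .
\]

\emph{Screening.} For $|A|\le Rs$, let $\Theta[A]$ be the projection of $\Theta$, in the norm $\|\cdot\|_S$, onto the matrices whose rows vanish outside $A$. Its rows in $A$ are $S_{A,A}^{-1}(S\Theta)_{A,:}$. Put
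\[
\mathcal R(A)=\|\Theta-\Theta[A]\|_S^2,\qquad G=Q_AS\Theta=S(\Theta-\Theta[A]).
\]
Since $G_{A,:}=0$ and $\Theta-\Theta[A]$ is supported on $A\cup T$,
\[
\mathcal R(A)=\langle G,\Theta-\Theta[A]\rangle\le\|G_{T,:}\|_F\sqrt{2\kappa\mathcal R(A)}.
\]
For $|U|=s$, adding $G_{U,:}/(2\kappa)$ to the rows $U$ of $\Theta[A]$ lowers the squared distance to $\Theta$ by at least $\|G_{U,:}\|_F^2/(2\kappa)$. Thus
\begin{equation}\label{greedy}
\|G_{T,:}\|_F^2\ge\frac{\mathcal R(A)}{2\kappa},\qquad \mathcal R(A\cup U)\le\mathcal R(A)-\frac{\|G_{U,:}\|_F^2}{2\kappa}.
\end{equation}

We next compare the scores with $G$. Fix $A$ and $U$. If $x$ is supported on $U$, then $Q_A'x$ is the residual of $x$ after its $S$-projection onto the coordinates $A$. It is supported on $A\cup U$, and
\[
\|Q_A'x\|_\Sigma^2\le2\|Q_A'x\|_S^2\le2\|x\|_S^2\le4\kappa\|x\|^2 .
\]
By (\ref{means}), $(Q_AD_i)_{U,:}=B+\xi_iJ$, where
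\[
B=G_{U,:}+\big(Q_A(\Sigma-S)\Theta\big)_{U,:},\qquad \xi_i=(Q_A\Xi_i)_{U,:}.
\]
The bound on $Q_A'x$ has two consequences. First, with Lemma~\ref{iso} it gives $\|B-G_{U,:}\|_F^2\le4\kappa\delta^2\|\Theta\|_\Sigma^2\le C\eta$. Second, the columns of $\xi_1,\xi_2$ are independent centered Gaussian vectors with covariance at most $4\kappa\sigma^2I$. Now
\[
\sum_{j\in U}t_j=\|B\|_F^2+\langle BJ,\xi_1+\xi_2\rangle+\langle\xi_1J,\xi_2\rangle .
\]
With probability at least $1-Ce^{-y}$, the second term is at most $C\sigma\sqrt y\|B\|_F$ in absolute value. Conditioning on $\xi_1$, the third is likewise at most $C\sigma\sqrt y\|\xi_1\|_F\le C\sigma^2(\sqrt{sKy}+y)$. There are at most $(p+1)^L\le e^{2L\ell}$ pairs $(A,U)$, so we take $y=3L\ell$. Then $\sigma^2(\sqrt{sKy}+y)\le C\eta$. With high probability, for all $(A,U)$ at once,
\begin{equation}\label{scores}
\tfrac14\|G_{U,:}\|_F^2-C\eta\ \le\ \sum_{j\in U}t_j\ \le\ 3\|G_{U,:}\|_F^2+C\eta .
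\end{equation}

The set $U$ chosen by the algorithm has a total score at least that of any $s$-element superset of $T$. By (\ref{scores}), $\|G_{U,:}\|_F^2\ge\|G_{T,:}\|_F^2/12-C\eta$. With (\ref{greedy}), this gives
\[
\mathcal R(A\cup U)\le\Big(1-\frac1{48\kappa^2}\Big)\mathcal R(A)+C\eta .
\]
Initially $\mathcal R(\emptyset)\le2K\Delta$, and $K\Delta e^{-\ell}\le\Delta/n\le\eta$. The final set $A$ therefore satisfies
\begin{equation}\label{screened}
\|\Theta-\Theta[A]\|_F^2\le2\kappa\mathcal R(A)\le C\eta .
\end{equation}
In particular, the discarded rows obey $\|\Theta_{A^c,:}\|_F^2\le C\eta$.

\emph{Thresholding.} Condition also on folds 1 and 2. By (\ref{means}),
\[
Z=z\one'+\Theta_{A,:}+W+\xi,
\]
where $z=S_{A,A}^{-1}\bar\mu_A$, $\xi=S_{A,A}^{-1}(\Xi_3)_{A,:}$ and
\[
W=(\Theta[A]-\Theta)_{A,:}+S_{A,A}^{-1}\big((\Sigma-S)\Theta\big)_{A,:}.
\]
Here $z$ and $W$ are fixed, and $\|W\|_F^2\le C\eta$ by (\ref{screened}) and Lemma~\ref{iso}. The columns of $\xi$ are i.i.d.\ centered Gaussian, with covariance $\sigma^2S_{A,A}^{-1}\Sigma_{A,A}S_{A,A}^{-1}\preceq4\kappa\sigma^2I$. Note that $4\kappa\sigma^2=\omega^2/(9\ell)$. The conditional mean $F_0$ of $F$ has entries
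\[
(F_0)_{jk}=a_j\exp\big(\ii(z_j+\Theta_{jk}+W_{jk})/\omega\big),\qquad a_j=\exp\Big(-\frac{\operatorname{Var}\xi_{j1}}{2\omega^2}\Big)\in[\tfrac12,1].
\]
The factor $a_j$ does not depend on $k$.

For complex unit vectors $x$ and $v$, the quantity $\operatorname{Re}x^*Fv$ is a $(3\sqrt\ell)^{-1}$-Lipschitz function of a standard Gaussian vector. It exceeds its mean by $\tau/2$ with probability at most $\exp(-\frac92(|A|+K+\ell))$. Take $\frac14$-nets of the two unit spheres, with at most $9^{2|A|+2K}$ pairs in all. The operator norm is at most twice the maximum over these pairs. Since $2\log9<9/2$, we get $\|F-F_0\|\le\tau$ with probability at least $1-e^{-\ell}$.

Let $I$ attain $H_r$, and let $\pi(k)$ be a member of $I$ nearest to $k$ in Hamming distance. The matrix
\[
(F_1)_{jk}=a_j\exp\big(\ii(z_j+\Theta_{j,\pi(k)})/\omega\big)
\]
has at most $r$ distinct columns. We have $\Theta_{jk}=\Theta_{j,\pi(k)}$ for all but $H_r$ entries, so $\|F_0-F_1\|_F\le\|W\|_F/\omega+2\sqrt{H_r}$. Also $\omega^2\le C\ell/n$ and $\omega^2\tau^2\le C(|A|+K+\ell)/n$, with $|A|\le Cs\ell$. Lemma~\ref{svt} yields
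\begin{equation}\label{denoised}
\omega^2\|\hat F-F_0\|_F^2\le C\eta+\frac{C\ell}n\big(r(s+K)+H_r\big).
\end{equation}
Taking instead $F_1=F_0$, whose rank is at most $|A|\wedge K$, bounds the left side by $C\ell sK/n$.

\emph{Unwrapping.} With probability at least $1-2pKe^{-9\ell/2}$, all entries satisfy $|\xi_{jk}|\le\omega$. Then $\zeta_0:=(F_0)_{jk}\overline{F_{jk}}=a_je^{-\ii\xi_{jk}/\omega}$ has argument $-\xi_{jk}/\omega\in[-1,1]$. For every complex $\zeta$,
\[
|\Arg\zeta-\Arg\zeta_0|\le20|\zeta-\zeta_0| .
\]
Indeed, the disc of radius $1/4$ about $\zeta_0$ lies in the right half-plane at distance at least $1/4$ from the origin, so $\Arg$ is $4$-Lipschitz on it. Outside the disc, the left side is at most $\pi+1\le5$. Taking $\zeta=\hat F_{jk}\overline{F_{jk}}$ gives
\[
\big|\tilde\Theta_{jk}-(z_j+\Theta_{jk}+W_{jk})\big|\le20\omega\big|\hat F_{jk}-(F_0)_{jk}\big| .
\]
Multiplication by $J$ removes $z\one'$, fixes $\Theta$, and does not increase the Frobenius norm. Hence
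\[
K\cL\le\kappa\|\hat\Theta-\Theta\|_F^2\le C\eta+C\omega^2\|\hat F-F_0\|_F^2 .
\]
Together with (\ref{denoised}) and the sentence after it, this proves (\ref{oracle}). For (\ref{rate}), take $s=m\ge K$ and $r=\lceil\sqrt K\rceil$, and apply Lemma~\ref{tour}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
Let $f_0$ be the density of $\cN(\bar\mu,\Sigma)$. Class $k$ has density $f_k=f_0e^{g_k}$, where $g_k(x)=\theta_k'(x-\bar\mu)-\frac12\|\theta_k\|_\Sigma^2$. Define the constants $\zeta_k$ by
\[
\hat g_k(x)=\hat\theta_k'(x-\bar\mu)-\tfrac12\|\hat\theta_k\|_\Sigma^2+\zeta_k .
\]
Fold 5 is independent of $\hat\Theta$. By Gaussian and chi-square tails, with high probability, for all $k$,
\[
|\hat\theta_k'(\bar X-\bar\mu)|\le\varrho\|\hat\theta_k\|_\Sigma,\qquad |\hat\theta_k'(\tilde S-\Sigma)\hat\theta_k|\le\tfrac\varrho2\|\hat\theta_k\|_\Sigma^2 .
\]
Since $\varrho\le1/2$, it follows that
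\[
\zeta_k\le\varrho\|\hat\theta_k\|_\Sigma-\tfrac\varrho8\|\hat\theta_k\|_\Sigma^2\le1,\qquad|\zeta_k|\le C\varrho(1+\|\hat\theta_k\|_\Sigma^2).
\]
In particular, $\hat f_k:=f_0e^{\hat g_k}$ has integral $e^{\zeta_k}\le e$.

Put $h_k=\hat\theta_k-\theta_k$, $\eta_k^2=\|h_k\|_\Sigma^2+\zeta_k^2$ and $d_k=\hat g_k-g_k$. At $x=\mu_k+\Sigma^{1/2}z$,
\[
d_k=h_k'\Sigma^{1/2}z-\tfrac12\|h_k\|_\Sigma^2+\zeta_k .
\]
In the same coordinates, the margin $G_k=g_k-\max_{l\ne k}g_l$ has the form required in Lemma~\ref{margin}, with $a_l=\|\beta_{k,l}\|_\Sigma$. Call class $k$ good if $\eta_k\le1$, and bad otherwise.

At a point $x$, let $k=k(x)$ be the Bayes label and $l=l(x)$ the predicted label. Then $K\cE=\int(f_k-f_l)\,\mathrm dx$. Where $k\ne l$, there are three cases.
\begin{enumerate}
\item If $k$ is bad, then $f_k-f_l\le f_k$. These points contribute at most the number of bad classes.
\item Let $k$ be good and $l$ bad. If $|d_k|>1$, then $f_k\le f_kd_k^2$. Otherwise $f_k\le e\hat f_k\le e\hat f_l$. These points contribute at most $C\sum_{\rm good}\eta_k^2$ plus $e^2$ times the number of bad classes.
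\item Let both be good, and put $t=g_k-g_l$. Then $0\le t\le d_l-d_k$, $0\le G_k\le t$ and $G_l=-t$. Let $i\in\{k,l\}$ have the larger $|d_i|$. Then $|G_i|\le t\le2|d_i|$ and $f_k-f_l\le f_i(e^{2|d_i|}-1)$. By Lemma~\ref{margin}, these points contribute at most $C\sum_{\rm good}\eta_i^2$.
\end{enumerate}
Altogether $K\cE\le C\sum_k\min(1,\eta_k^2)$. If $\|h_k\|_\Sigma\le1$, then $|\zeta_k|\le C\varrho\Delta$. So in all cases $\min(1,\eta_k^2)\le\|h_k\|_\Sigma^2+C\varrho^2\Delta^2$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Suppose that (a) or (b) fails for infinitely many $q$. We build a test that contradicts $\mathrm H(\gamma)$ with $\epsilon_0=\epsilon/2$.

For $\gamma=0$, keep the $q\times q$ block of the adjacency matrix between the two halves of the vertex set. For every $\gamma$, the input is now a $w^2q\times q$ matrix of fair bits. Under the alternative, it has a uniformly placed $k_1\times k_2$ submatrix of ones. The law of $(k_1,k_2)$ is deterministic or hypergeometric, so we can sample from it. Always $k_1\le2wk$ and $k_2\le2k$. With probability $1-o(1)$, also $k_1\ge wk/2$ and $k_2\ge k/2$.

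\emph{A random model.} Let $\Sigma=I$, and label the classes $(i,y)$ with $1\le i\le2q$ and $y\in\{0,1\}$. Put $r=\lfloor q/(2k)\rfloor$. Reserve $r$ blocks of $w^2q$ features, and $2q+1$ further features with basis vectors $e_0,\ldots,e_{2q}$. This is possible because $p\ge m^2$.

For each $b\le r$, draw an independent copy of $(k_1,k_2)$. With these sizes, draw a uniform subset $R_b$ of the $b$-th block, and uniform \emph{disjoint} subsets $C_1,\ldots,C_r$ of $\{1,\ldots,2q\}$. Let $\psi_i=a\one_{R_b}$ if $i\in C_b$, and $\psi_i=0$ if $i$ lies in no $C_b$. Here $a^2=\rho/(wk)$, and we set
\[
\begin{array}{llll}
\text{for (a):}&\mu_{i,0}=0,&\mu_{i,1}=\psi_i,&\rho=\tfrac14\min\{\Delta,mK^{1/2-\epsilon}/N\};\\[3pt]
\text{for (b):}&\mu_{i,0}=\sqrt{8\log K}\,e_i,&\mu_{i,1}=\mu_{i,0}+e_0+\psi_i,&\rho=200 .
\end{array}
\]
Since $\|\psi_i\|^2\le2\rho$, all squared distances are at most $\Delta$ for large $q$. In (b) they are also at least $1$.

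To bound the tree length, join the classes $(i,0)$ in a path. For each $b$, join the classes $(i,1)$ with $i\in C_b$ in a path, and attach one of them to its partner $(i,0)$. Attach every remaining $(i,1)$ to its partner. This tree has length at most $2K+2rwk\le m$, so the model lies in $\cP(m,\Delta)$.

In both cases $n\rho\le CwK^{1/2-\epsilon}$. Hence $u:=a\sqrt{2n}$ satisfies $u^2\le CK^{-\epsilon/2}$. In case (a), also $n\rho\ge\frac14\log^2K$ for large $q$.

\emph{From bits to Gaussian samples.} Let $\phi_u$ be the density of $\cN(u,1)$. Replace each input bit $1$ by a draw from $\phi_u$, and each bit $0$ by a draw from the density proportional to $(2\phi_0-\phi_u)_+$. The latter is sampled by rejection from $\phi_0$, with acceptance rate at least $1/2$ and at most $q$ attempts. Since $\int(\phi_u-2\phi_0)_+\le e^{-\Omega(1/u^2)}$, a fair bit is mapped to $\cN(0,1)$ up to a superpolynomially small error in total variation. The total error over all entries is $o(1)$, and we ignore it below.

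Next replace each resulting entry $x$ by the $2n$ values $x/\sqrt{2n}+z_t-\bar z$, where $z_1,\ldots,z_{2n}$ are fresh standard Gaussians with average $\bar z$. These values are i.i.d.\ $\cN(a,1)$ for a planted entry, and i.i.d.\ $\cN(0,1)$ otherwise.

\emph{Hiding the input.} Choose $b_*$ uniformly from $\{1,\ldots,r\}$, and generate $(R_b,C_b)$ for all $b\ne b_*$ as above. At least $q$ indices remain unused. Map the input columns to unused indices by a uniform injection, and call the images \emph{candidates}. For a candidate $i$, use the values obtained from its column as block $b_*$ of $2n$ observations from class $(i,1)$. All other coordinates of all observations have known means and are simulated. In particular, block $b_*$ has mean zero in every other class.

Under the null hypothesis, every candidate has $\psi_i=0$. Under the alternative, the planted submatrix supplies $R_{b_*}$ and $C_{b_*}$, and $C_{b_*}$ is a uniform subset of the unused indices. So, for each value of $b_*$, the parameters follow the random model above, and the data are a sample from that model. Therefore $b_*$ is independent of the parameters and the data.

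Run the given procedure on $n$ observations per class, and keep the other $n$ for validation.

\emph{Some hidden index is learned well.} In case (a), let $\hat\psi_i$ be the average of $\hat\beta_{(i,1),(j,0)}$ over $j$, and put $d_i=\|\hat\psi_i-\psi_i\|^2/\rho$. Jensen's inequality gives $\sum_id_i\le2K\cL/\rho$.

In case (b), let $\alpha_i$ be the accuracy of the classifier averaged over the classes $(i,0)$ and $(i,1)$. It cannot exceed the two-class optimum $\alpha_i^*=\Phi\big(\tfrac12\sqrt{1+\|\psi_i\|^2}\big)$. Put $d_i=\alpha_i^*-\alpha_i\ge0$. Classes with different $i$ are at squared distance at least $16\log K$. By a union bound, the Bayes accuracy is at least the average of the $\alpha_i^*$ minus $1/K$. Hence $\sum_id_i\le2q(\cE+1/K)$.

Under the alternative, our supposition gives $\sum_id_i\le32cq$ with probability at least $0.9$, in either case. Since $b_*$ is uniform and independent, Markov's inequality gives $\sum_{i\in C_{b_*}}d_i\le(10/r)\sum_id_i$ with probability at least $0.9$. For large $q$ we have $rk\ge q/4$. So, with probability at least $0.8-o(1)$, some candidate $i$ satisfies
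\begin{equation}\label{found}
\|\psi_i\|^2\ge\rho/2,\qquad d_i\le2560\,c<0.05 .
\end{equation}

\emph{The test in case (a).} For each candidate, let $\bar X_i$ be the validation mean of class $(i,1)$. Compute $V_i=\sqrt n\,\hat\psi_i'\bar X_i/\|\hat\psi_i\|$, with $V_i=0$ if $\hat\psi_i=0$. Reject the null hypothesis if some $V_i>2\sqrt{\log K}$. Under the null, each $V_i$ is conditionally standard normal or zero, so the rejection probability is $o(1)$. If (\ref{found}) holds, then $\|\hat\psi_i-\psi_i\|^2\le0.1\|\psi_i\|^2$. Thus $V_i$ is conditionally normal with unit variance and mean at least $\sqrt{0.45\,n\rho}\ge0.3\log K$, and the test rejects with probability $1-o(1)$.

\emph{The test in case (b).} Reject if the validation accuracy on the two classes of some candidate exceeds $0.8$. Since $n\ge\log^2K$, Hoeffding's inequality shows that all validation accuracies are within $0.05$ of the $\alpha_i$ with probability $1-o(1)$. Under the null, every candidate has $\alpha_i\le\Phi(1/2)<0.7$. If (\ref{found}) holds, then $\alpha_i\ge\Phi(5)-0.05>0.94$.

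In both cases the test runs in polynomial time, and its error probabilities sum to at most $0.2+o(1)$ for infinitely many $q$. This contradicts $\mathrm H(\gamma)$.
\end{proof}

\end{document}
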